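\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\nulls}{\mathcal H_0}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf A Short Proof of False Discovery Rate Control\\
for the TREX Knockoff Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The knockoff filter is a method for selecting variables in a linear model
while controlling the false discovery rate (FDR). In order to combine it with
the TREX, \citet{Bien2016} proved that its guarantee persists when the feature
statistics may depend on the norm of the response. This paper gives a short,
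self-contained proof of their theorem. We observe that (i) an explicit
reflection of the response changes the sign of one statistic and leaves the
others alone, and (ii) changing the sign of a selected feature places it in an
auxiliary set, defined by one threshold that serves for all features. The
theorem then reduces to the fact that the proportion of nulls in this set is at
most one. The argument uses no matrix decomposition, no conditioning, no
martingale, and no comparison of leave-one-out thresholds.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The knockoff filter \citep{Barber2015} is a standard way to attach a
finite-sample error guarantee to a variable selection method. For a design
$X\in\R^{n\times p}$ and a response $Y\in\R^n$, the original theory covers
methods, such as the lasso, that see the data through $X^\top X$ and $X^\top Y$
alone. It does not cover the TREX \citep{Lederer2015},
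$$
\min_{b\in\R^p}\left\{\frac{\|Y-Xb\|_2^2}{\|X^\top(Y-Xb)\|_\infty}
+\phi\|b\|_1\right\},
$$
whose minimizers also depend on $\|Y\|_2$. Besides showing how to solve this
problem globally, \citet[Theorem~4.1]{Bien2016} proved that the extra
dependence does not affect the knockoff guarantee. That theorem is our subject.

Their proof has two parts. The first establishes a sign symmetry of the null
statistics. It uses an orthogonal matrix that swaps features with their
knockoffs, obtained from two singular value decompositions and a trace
calculation. The second part, which turns symmetry into error control, is
imported from \citet{Barber2015}. There one orders the statistics, constructs a
reverse-time supermartingale, applies optional stopping, and evaluates a
binomial expectation; see \citet{Hemerik2026} for a recent exposition.

The simplest earlier treatment of the second part that we know, and the one
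closest to ours, is the leave-one-out argument of \citet{Barber2020}. It
introduces a threshold for each feature, conditions on everything but that
feature's sign, and uses a separate lemma to show that certain of these
thresholds coincide. We take from that work the idea of changing one null sign
at a time. The same idea is used by \citet{Soloff2026} for the boundary FDR,
and \citet{Deng2026} give martingale, ``combination,'' and ``flip-one'' proofs
for competition procedures, starting from assumptions on the null labels. (We
have not examined the details of these three proofs and claim no priority over
them for the counting step.)

We shorten both parts. In the first, we keep the idea of \citet{Bien2016} of
letting an orthogonal matrix act on the response. Since only one pair of
columns needs to be swapped, the matrix can be written down: it is a
\citet{Householder1958} reflection. The orthogonality relations behind this
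also underlie the conditioning arguments of \citet{Barber2019} and
\citet{Li2021}. In the second part, one explicit threshold replaces the
leave-one-out thresholds, so that nothing is left to compare across features.

In Section~\ref{sec:main}, we define this threshold and state the theorem. In
Section~\ref{sec:discussion}, we compare our argument with the earlier ones.
The entire proof is in Appendix~\ref{sec:proof} and relies on none of the
results cited above.

\section{Main Proposal}
\label{sec:main}

\subsection{Background on the Knockoff Filter}
\label{sec:background}

Let $Y=X\beta+\varepsilon$, where $X$ is fixed and
$\varepsilon\sim\mathcal N(0,\sigma^2I)$, and let $\nulls=\{j:\beta_j=0\}$ be
the set of null features. A knockoff matrix is a fixed
$\tilde X\in\R^{n\times p}$ such that
\begin{equation}\label{eq:gram}
\tilde X^\top\tilde X=X^\top X,\qquad X^\top\tilde X=X^\top X-\diag(s)
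\end{equation}
for some $s\in[0,\infty)^p$. We write $x_j$ and $\tilde x_j$ for the columns of
$X$ and $\tilde X$, and put $A=[X\ \tilde X]$. From these data one computes a
vector of statistics $W=W(A,Y)\in\R^p$.

For $w\in\R^p$ and $t>0$, let
$$
P_t(w)=\#\{k:w_k\ge t\},\qquad N_t(w)=\#\{k:w_k\le -t\},
$$
and let $\mathcal W(w)=\{|w_1|,\dots,|w_p|\}\setminus\{0\}$. At target level
$q$, the filter uses the threshold and selected set
\begin{equation}\label{eq:T}
\begin{aligned}
T(w)&=\min\bigl\{t\in\mathcal W(w):\ N_t(w)\le q\max(P_t(w),1)\bigr\},\\
S(w)&=\{k:w_k\ge T(w)\},
\end{aligned}
\end{equation}
and reports $\hat S=S(W)$. Throughout, $\min\emptyset=\infty$ and $0/0=0$.

\subsection{Proposed Auxiliary Threshold}

Let $w^{(j)}$ be the vector $w$ with the sign of its $j$th entry changed. If
$j$ is selected, then passing from $w$ to $w^{(j)}$ moves one entry from the
positive count to the negative count. We define a second rule that moves it
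back and then collects the negative entries:
\begin{equation}\label{eq:U}
\begin{aligned}
U(w)&=\min\bigl\{t\in\mathcal W(w):\ N_t(w)-1\le q\,(P_t(w)+1)\bigr\},\\
D(w)&=\{k:w_k\le -U(w)\}.
\end{aligned}
\end{equation}
The point is that this correction does not depend on which entry was moved.

For example, take $q=1/3$ and $w=(5,4,-3,2,-1)$, so that $T(w)=2$ and
$S(w)=\{1,2,4\}$. For each of the three selected features $j$, we find
$U(w^{(j)})=2$ and $D(w^{(j)})=\{j,3\}$. Lemma~\ref{lem:count} shows that
whenever $j$ is selected, $D(w^{(j)})$ contains $j$ and has at most $1+q|S(w)|$
elements.

\subsection{Theoretical Justification}

The two hypotheses on $W$ are due to \citet{Barber2015} and \citet{Bien2016},
respectively.

\begin{definition}
The statistic $W$ is {\em antisymmetric} if, for every $j$, exchanging the
columns $x_j$ and $\tilde x_j$ of $A$ turns $W$ into $W^{(j)}$. It has the
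{\em generalized sufficiency property} if, for some measurable $f$,
$$
W(A,Y)=f\bigl(A^\top A,\ A^\top Y,\ \|Y\|_2\bigr).
$$
\end{definition}

\begin{theorem}[{\citealp[Theorem~4.1]{Bien2016}}]\label{thm:main}
In the setting of Section~\ref{sec:background}, suppose that $W$ is
antisymmetric and has the generalized sufficiency property. Then, for every
$q\in[0,1]$,
$$
\E\left[\frac{|\hat S\cap\nulls|}{|\hat S|+q^{-1}}\right]\le q,
$$
where the ratio is read as zero if $q=0$.
\end{theorem}

\noindent
We prove the theorem in Appendix~\ref{sec:proof}. The proof allows ties and
zeros among the $|W_j|$, zeros among the $s_j$, and a matrix $A$ of any rank.

\section{Discussion}
\label{sec:discussion}

In this paper, we derive Theorem~\ref{thm:main} from one reflection and one
auxiliary threshold. Relative to \citet{Bien2016}, the reflection replaces the
singular value decompositions, and the threshold replaces the whole
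supermartingale argument on which their proof depends.

The comparison with \citet{Barber2020} is closer. They first bound the error by
a ratio of positive to negative null counts. They then introduce the thresholds
$T_j$ obtained on replacing $W_j$ by $|W_j|$, condition on $|W_j|$ and the other
statistics, and sum over $j$ with the help of their Lemma~6, which says that
$T_j=T_k$ whenever $W_j,W_k\le-\min(T_j,T_k)$. Our $U(W)$ is the common value
of the $T_j$ over those $j$ with $W_j\le -T_j$. Defining this value directly by
\eqref{eq:U} removes the need for the $T_j$ and for the lemma about pairs. The
intermediate ratio and the conditioning are not needed either.

The shorter argument gives at least as much information. In
Appendix~\ref{sec:further}, we show that it also yields FDR control for the
knockoff+ threshold, and that it identifies the expectation bounded in the
earlier proofs as the probability of an explicit event.

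\appendix
\bigskip
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{lemma}\label{lem:flip}
Under the hypotheses of Theorem~\ref{thm:main}, $W^{(j)}\eqd W$ for every
$j\in\nulls$.
\end{lemma}

\begin{proof}
Put $d=x_j-\tilde x_j$, and let $e_j$ be the $j$th coordinate vector of $\R^p$.
By \eqref{eq:gram},
$$
X^\top d=s_je_j,\qquad \tilde X^\top d=-s_je_j,\qquad \|d\|_2^2=2s_j.
$$
Let $H=I-dd^\top/s_j$ be the reflection in $d^\perp$, with $H=I$ if $d=0$. This
matrix is symmetric and orthogonal. By the display, it exchanges $x_j$ and
$\tilde x_j$ and fixes the other columns of $A$. Generalized sufficiency and
antisymmetry therefore give
$$
W(A,HY)=f\bigl(A^\top A,\ A^\top HY,\ \|Y\|_2\bigr)=W(HA,Y)=W^{(j)}.
$$
Since $\beta_j=0$, the matrix $H$ fixes $X\beta$, and so
$HY=X\beta+H\varepsilon\eqd Y$.
\end{proof}

\begin{lemma}\label{lem:count}
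If $w\in\R^p$ and $j\in S(w)$, then $j\in D(w^{(j)})$ and
$|D(w^{(j)})|\le 1+q|S(w)|$.
\end{lemma}

\begin{proof}
We have $\mathcal W(w^{(j)})=\mathcal W(w)$ and, for $0<t\le w_j$,
\begin{equation}\label{eq:shift}
N_t(w^{(j)})-1=N_t(w),\qquad P_t(w^{(j)})+1=P_t(w)\ge1.
\end{equation}
For these $t$, the inequality in \eqref{eq:U} at $w^{(j)}$ is thus the same as
the inequality in \eqref{eq:T} at $w$. As $T(w)\le w_j$, the smallest solutions
agree: $U(w^{(j)})=T(w)$. Hence $j\in D(w^{(j)})$, and
\[
|D(w^{(j)})|=1+N_{T(w)}(w)\le 1+qP_{T(w)}(w)=1+q|S(w)|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:count} and then Lemma~\ref{lem:flip},
\begin{align*}
\E\left[\frac{|\hat S\cap\nulls|}{1+q|\hat S|}\right]
&\le\sum_{j\in\nulls}\E\left[\frac{\one\{j\in D(W^{(j)})\}}{|D(W^{(j)})|}\right]\\
&=\sum_{j\in\nulls}\E\left[\frac{\one\{j\in D(W)\}}{|D(W)|}\right]
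=\E\left[\frac{|D(W)\cap\nulls|}{|D(W)|}\right]\le1.
\end{align*}
Multiplying by $q$ gives the theorem.
\end{proof}

\section{Further Consequences of the Proof}
\label{sec:further}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\paragraph{The knockoff+ threshold.}
Add $1$ to the left-hand sides of the inequalities defining $T$ and $U$. Then
$T$ is the knockoff+ threshold of \citet{Barber2015}. The two inequalities
still match under \eqref{eq:shift}, so $j\in S(w)$ now implies
$j\in D(w^{(j)})$ and $|D(w^{(j)})|=1+N_{T(w)}(w)\le q|S(w)|$. The same sum
over $j\in\nulls$ bounds the ordinary FDR:
$$
\E\left[\frac{|\hat S\cap\nulls|}{\max(|\hat S|,1)}\right]
\le q\,\E\left[\frac{|D(W)\cap\nulls|}{|D(W)|}\right]\le q.
$$

\paragraph{An exact identity.}
For either version of the thresholds, let $V^+=|\hat S\cap\nulls|$ and
$V^-=\#\{k\in\nulls:W_k\le -T(W)\}$. The central estimate in the martingale and
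leave-one-out proofs is $\E[V^+/(1+V^-)]\le1$. In fact,
$$
\E\left[\frac{V^+}{1+V^-}\right]=\mathbb P\bigl(D(W)\cap\nulls\ne\emptyset\bigr).
$$
To see this, note that $j\in D(w^{(j)})$ means $U(w^{(j)})\le w_j$, in which
case \eqref{eq:shift} again gives $T(w)=U(w^{(j)})$. Thus $j\in S(w)$ if and
only if $j\in D(w^{(j)})$, and then $D(w^{(j)})$ is the disjoint union of
$\{j\}$ and $\{k:w_k\le-T(w)\}$. For $j\in\nulls$, it follows that
$$
\frac{\one\{j\in\hat S\}}{1+V^-}
=\frac{\one\{j\in D(W^{(j)})\}}{|D(W^{(j)})\cap\nulls|}.
$$
Take expectations, replace $W^{(j)}$ by $W$ using Lemma~\ref{lem:flip}, and sum
over $j\in\nulls$.

\paragraph{Other noise distributions.}
Normality is used only to obtain $H\varepsilon\eqd\varepsilon$ in
Lemma~\ref{lem:flip}. All of the above therefore holds whenever the law of
$\varepsilon$ is invariant under these reflections, one for each null feature.
This includes spherically symmetric noise, in line with the remark of
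\citet{Lei2021} that knockoffs rest on rotational invariance.

\end{document}
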